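\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Local Regression on Semi-Metric Spaces\\ with a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the finite-sample bound of Bayer, Gogolashvili and Pelizzari for the Nadaraya--Watson estimator on a semi-metric space. The usual arguments control the numerator and the denominator of the estimator by separate concentration inequalities. We show that no estimate of the denominator is needed. The bound follows from Markov's inequality and one application of $e^u\leq 1+u+u^2$, without a variance computation or any auxiliary lemma. The proof covers the full range of sample sizes of the original theorem and gives slightly smaller constants. We also restore a H\"older constant that is missing from the original statement, and show that it cannot be omitted.
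\end{abstract}

\tableofcontents

\section{Introduction}

Local averaging is one of the few regression methods that need nothing from the input space except a notion of distance. This makes it a natural choice when the inputs are curves or paths. \citet{bayer2025local} use the estimator of \citet{nadaraya1964} and \citet{watson1964} with distances built from the path signature. Their main theorem, stated in Section~3.1 of their paper, holds for an arbitrary semi-metric. It bounds the pointwise error, with high probability, in terms of the probability of a small ball. Their rates for truncated signatures and for rough differential equations are both deduced from it.

The estimator is a ratio of two random sums, and its denominator may be small or even zero. The finite-sample proofs known to us deal with this in one of two ways.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item The numerator and the denominator are each compared with their expectation, and the two errors are then propagated through the quotient. This is the classical route for functional data \citep[Chapter~6]{ferraty2006}. It is taken by \citet{bayer2025local}, who split the error into four quantities and apply Bernstein's inequality twice. \citet{gjorgjevski2023} argues similarly on random graphs.
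\item One conditions on the inputs and bounds the noise in terms of the random number of observations near the target, using the inequality of \citet{hoeffding1963} or a sub-Gaussian assumption. A binomial tail bound then shows that this number is not too small. See \citet[Theorem~1 and Corollary~2]{bettinger2026} for a recent two-step bound of this type for partition estimators. The argument adapts readily to kernel weights, and it is the simplest earlier route that we know.
\end{itemize}
Both routes rest on two concentration estimates, one of which serves to keep the denominator away from zero.

The work closest to ours in method concerns large deviations of the estimator, studied by \citet{louani1999} for real inputs and by \citet{cherfi2011} for functional inputs. \citet{cherfi2011} starts from the observation that a weighted mean exceeds a level exactly when one linear sum is positive. He then analyses the moment generating function of that sum asymptotically, under regularity conditions on the kernel and on the small-ball probability. The same passage from an estimator to the sign of a sum is classical for $M$-estimators \citep{huber1964}, and \citet{catoni2012} uses it for finite samples. We borrow this idea. We also use the exponential Markov inequality \citep{chernoff1952} and the quadratic bound on $e^u$ that is standard in proofs of Bernstein-type inequalities; see, e.g., \citet[Theorem~1]{beygelzimer2011}. None of these tools is new.

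\paragraph{Contributions.} (i) We show that these tools reduce the theorem of \citet{bayer2025local} to a single computation. Once the denominator is cleared, the resulting sum has a negative drift proportional to the kernel weights. This drift absorbs the second-order term of the exponential, which is bounded by a multiple of the same weights. The proof is self-contained and contains no lower bound on the denominator. (ii) We determine for which H\"older constants the original statement is valid as printed, and we prove a corrected statement for all of them.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} states the bound, compares it with the original, and derives rates. All of the probabilistic argument is in Appendix~\ref{app:proof}.

\section{Notations and Background}\label{sec:background}

Let $\mathcal{X}$ be a measurable space with a semi-metric $\varrho$, for example a space of paths with a full or truncated signature distance. Let $(X,Y)$ be a random element of $\mathcal{X}\times\R$ with $Y$ bounded, and let $F:\mathcal{X}\to\R$ be its \emph{regression function}, so that
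\[
F(X)=\E[Y\mid X]\quad\text{almost surely.}
\]
Classification is included by taking $Y$ to be the indicator of a label.

We observe independent copies $(X^{(1)},Y^{(1)}),\dots,(X^{(M)},Y^{(M)})$ of $(X,Y)$. Given a kernel $K:\R\to\R_+$ and a bandwidth $h>0$, the Nadaraya--Watson estimator at $x\in\mathcal{X}$ is
\begin{equation}\label{eq:NW}
\hat{F}(x)=\frac{\sum_{i=1}^M Y^{(i)}K(h^{-1}\varrho(x,X^{(i)}))}{\sum_{i=1}^M K(h^{-1}\varrho(x,X^{(i)}))}.
\end{equation}
The functions $K$, $F$ and $\varrho(x,\cdot)$ are assumed measurable. We need no convention for $0/0$, because a vanishing denominator will be counted as a failure of the estimator.

\section{Local regression with semi-metrics}\label{sec:main}

We first state the finite-sample bound, and then turn it into convergence rates.

\subsection{Convergence analysis}

The bound involves the smoothness of $F$ and the mass that $X$ places near $x$. We keep the notation of \citet{bayer2025local} for both.

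\begin{definition}
Fix $\beta\in(0,1]$ and $L>0$. The H\"older class $\mathcal{F}_\beta$ consists of the functions $F:\mathcal{X}\to\R$ with
\[
|F(x)-F(x')|\leq L\varrho(x,x')^\beta,\qquad x,x'\in\mathcal{X}.
\]
\end{definition}

\begin{definition}
The concentration function of $X$ at $x$ is $\phi_x(h)=\Prob[\varrho(X,x)\leq h]$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $|Y|\leq R$ for some $R>0$, that $F\in\mathcal{F}_\beta$, and that
\begin{equation}\label{eq:kernel}
b1_{[0,1]}\leq K\leq B1_{[0,1]}
\end{equation}
with $0<b\leq B<\infty$. Fix $x\in\mathcal{X}$ and $h>0$ with $\phi_x(h)>0$, let $\delta\in(0,1)$, and assume
\begin{equation}\label{eq:sample}
M\geq\frac{16B\log(2/\delta)}{b\,\phi_x(h)}.
\end{equation}
Then, with probability at least $1-\delta$, the denominator in \eqref{eq:NW} is positive and
\begin{equation}\label{eq:bound}
|\hat{F}(x)-F(x)|\leq Lh^\beta+8R\sqrt{\frac{B\log(2/\delta)}{b\,\phi_x(h)M}}.
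\end{equation}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. \citet{bayer2025local} make the same assumptions, with $\log(6/\delta)$ in place of $\log(2/\delta)$ in \eqref{eq:sample}, and state the bound
\begin{equation}\label{eq:original}
|\hat{F}(x)-F(x)|\leq\frac{B}{b}h^\beta+8R\sqrt{\frac{2B\log(6/\delta)}{b\,\phi_x(h)M}}.
\end{equation}
Theorem~\ref{thm:main} requires fewer observations and has a smaller stochastic term. It therefore implies \eqref{eq:original} as printed whenever $L\leq B/b$. This includes $L=1$, the value used implicitly in the original bias estimate. For every $L$, it implies \eqref{eq:original} with the first term corrected to $L(B/b)h^\beta$. The next example shows that a correction is necessary as soon as $L>B/b$.

\begin{example}\label{ex:L}
Let $L>B/b$ and let $K$ be any kernel satisfying \eqref{eq:kernel}. Take $\mathcal{X}=\{0,1\}$ with $\varrho(0,1)=1$, and let $\Prob[X=0]=\eta\in(0,1)$. Put $F(z)=Lz$, $Y=F(X)$, $R=L$, $x=0$ and $h=1$. Then $F\in\mathcal{F}_\beta$ and $\phi_x(h)=1$. By the law of large numbers,
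\[
|\hat{F}(0)-F(0)|\longrightarrow\frac{L(1-\eta)K(1)}{\eta K(0)+(1-\eta)K(1)}\quad\text{almost surely as }M\to\infty.
\]
For small $\eta$ this limit exceeds $B/b$, whereas the right-hand side of \eqref{eq:original} tends to $B/b$. Hence the probability of \eqref{eq:original} tends to zero.
\end{example}

\subsection{Rates from small-ball probabilities}

Once $F\in\mathcal{F}_\beta$, the geometry of $\mathcal{X}$ enters \eqref{eq:bound} only through $\phi_x$. Two kinds of lower bound on $\phi_x$ occur in \citet{bayer2025local}: polynomial ones for truncated signatures, and exponential ones for Brownian rough paths. These estimates play no part in Theorem~\ref{thm:main}, and we take them as hypotheses in the following consequence, proved in Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
Let $Y$, $F$ and $K$ be as in Theorem~\ref{thm:main}. Fix $x\in\mathcal{X}$, $\delta\in(0,1)$ and $c,\nu,\kappa,\gamma>0$, and put $A=8R\sqrt{B\log(2/\delta)/(bc)}$. For all sufficiently large $M$, each bound below holds with probability at least $1-\delta$.
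\begin{itemize}
\item[(i)] If $\phi_x(r)\geq cr^\nu$ for all small $r>0$, and $h=M^{-1/(2\beta+\nu)}$, then
\[
|\hat{F}(x)-F(x)|\leq(L+A)\,M^{-\beta/(2\beta+\nu)}.
\]
\item[(ii)] If $\phi_x(r)\geq c\exp(-\kappa r^{-\gamma})$ for all small $r>0$, and $h=(2\kappa/\log M)^{1/\gamma}$, then
\[
|\hat{F}(x)-F(x)|\leq L\Big(\frac{2\kappa}{\log M}\Big)^{\beta/\gamma}+A\,M^{-1/4}.
\]
\end{itemize}
\end{corollary}

\section{Conclusion}

The finite-sample guarantee for local regression on a semi-metric space does not require showing that many observations fall near the target. One exponential moment covers large noise, a small denominator and an empty ball together. Table~\ref{tab:comparison} lists what each route uses. The inequalities in its middle column are themselves proved by exponential moments, so each earlier route contains two such computations and a step that combines them.

\begin{table}[ht]
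\centering
\small
\begin{tabular}{lll}
\toprule
Route & Inequalities invoked & Treatment of the denominator\\
\midrule
Expansion of the quotient & Bernstein, twice & separate two-sided estimate\\
Conditioning on the inputs & Hoeffding and a binomial tail bound & separate lower bound\\
Appendix~\ref{app:proof} & Markov & no estimate\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the finite-sample bound.}
\label{tab:comparison}
\end{table}

\clearpage
\appendix

\section{Convergence Guarantee}\label{app:proof}

We use the inequality $e^u\leq1+u+u^2$ for $|u|\leq1$, which holds because $\sum_{k\geq2}1/k!<1$. All sums and products over $i$ run from $1$ to $M$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
\[
w_i=\frac{K(h^{-1}\varrho(x,X^{(i)}))}{B},\qquad
\varepsilon_i=\frac{Y^{(i)}-F(X^{(i)})}{2R},\qquad
t=4\sqrt{\frac{B\log(2/\delta)}{b\,\phi_x(h)M}}.
\]
By \eqref{eq:kernel}, $0\leq w_i\leq1$ and $\E w_i\geq b\phi_x(h)/B$. Since $|Y|\leq R$ and $F(X)=\E[Y\mid X]$, we have $|\varepsilon_i|\leq1$ almost surely and $\E[w_i\varepsilon_i]=0$. Condition \eqref{eq:sample} says that $t\leq1$.

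The independent variables $U_i=tw_i(\varepsilon_i-t)/8$ satisfy $|U_i|\leq tw_i/4\leq1$, and so $U_i^2\leq t^2w_i/16$. Therefore
\begin{equation}\label{eq:moment}
\E e^{U_i}\;\leq\;1-\frac{t^2}{8}\E w_i+\frac{t^2}{16}\E w_i\;\leq\;1-\frac{\log(2/\delta)}{M}\;\leq\;\Big(\frac{\delta}{2}\Big)^{1/M}.
\end{equation}
By Markov's inequality,
\[
\Prob\Big[\sum_iw_i\varepsilon_i\geq t\sum_iw_i\Big]=\Prob\Big[\prod_ie^{U_i}\geq1\Big]\leq\frac{\delta}{2}.
\]
The same holds with $-\varepsilon_i$ in place of $\varepsilon_i$. Thus $|\sum_iw_i\varepsilon_i|<t\sum_iw_i$ with probability at least $1-\delta$. On this event $\sum_iw_i>0$, because the inequality is strict. Since $w_i=0$ unless $\varrho(x,X^{(i)})\leq h$, we conclude that
\[
|\hat{F}(x)-F(x)|=\left|\frac{\sum_iw_i\big(F(X^{(i)})-F(x)\big)}{\sum_iw_i}+2R\,\frac{\sum_iw_i\varepsilon_i}{\sum_iw_i}\right|\leq Lh^\beta+2Rt,
\]
which is \eqref{eq:bound}.
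\end{proof}

\begin{remark}
The constants above were chosen to avoid computing a variance, and they are not optimal. To improve them, note that $\E[\varepsilon_i^2\mid X^{(i)}]\leq1/4$, and take $U_i=tw_i(\varepsilon_i-t)$ with $0<t\leq1/2$. Then $|U_i|\leq1$ and
\[
\E U_i^2\leq t^2\big(\tfrac14+t^2\big)\E w_i\leq\tfrac12t^2\,\E w_i,
\qquad\text{so that}\qquad
\E e^{U_i}\leq1-\tfrac12t^2\,\E w_i.
\]
With $t^2=2B\log(2/\delta)/(b\phi_x(h)M)$ the rest of the proof is unchanged. This replaces $16$ by $8$ in \eqref{eq:sample}, and $8R$ by $2\sqrt{2}\,R$ in \eqref{eq:bound}.
\end{remark}

\section{Convergence Rates}\label{app:rates}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In both cases $h\to0$, so the assumed lower bound on $\phi_x(h)$ applies for large $M$. It gives $M\phi_x(h)\geq cM^{2\beta/(2\beta+\nu)}$ in case (i), and $M\phi_x(h)\geq cM^{1/2}$ in case (ii). Both quantities tend to infinity, so \eqref{eq:sample} holds for large $M$. Substituting them into \eqref{eq:bound} gives the two bounds.
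\end{proof}

\end{document}
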